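\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}

\title{Spatially Adaptive Online Differentiation in Gaussian Noise\\ with a Constant Number of Machine Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a causal differentiator of any fixed order for equally spaced samples in white Gaussian noise. It is given no information about the signal, the noise variance or the horizon. Its entire memory is a constant number of words of logarithmic length, and its amortized work per sample is constant. On every set of times, it matches the bias--variance bound of the best window length for that set. The price is a constant factor and, in the noise term, the square root of the logarithm of the inverse density of the set. The noise level in this bound includes the roughness of the signal at the sampling step and a vanishing rounding term. As a consequence, away from the start of the record, one algorithm attains the minimax rates for a signal and its continuous derivatives over Besov classes, including spatially inhomogeneous ones. This holds for smoothness below the order and for all non-critical $L^q$ losses up to a prescribed finite exponent. The logarithmic price and the number of bits are optimal in order. Any linear recursion with the same guarantee needs a number of real states that grows like $\log t$, whatever its readout.
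\end{abstract}

\section{Introduction}

An online differentiator has to decide how much of the past to trust. Katrichek's HOUND \cite{K} aims to estimate a signal and its derivatives with no tuning and no stored data. It is a linear recursion with $n$ states that fits one polynomial to the whole past. This is effective for polynomial signals. For other signals the appropriate window is shorter, is unknown, and may change abruptly.

Existing guarantees require either prior information or more memory. The recursive filters of Chow, Khasminskii and Liptser \cite{CKL,KL} are rate optimal for a given smoothness class. The optimal differentiators of Seeber and Haimovich \cite{SH} concern bounded noise and a given derivative bound. Lepski's method and its local versions \cite{L90,LMS,GN} find the window from the data by comparing estimates at all scales; see also \cite{ME} for causal selection of a filter length. Pointwise selection costs a logarithmic factor, which offline procedures can avoid in integrated losses \cite{Cai,L15}. The closest online results are those of Baby and Wang \cite{BW}, for higher-order total variation with known noise level, and of Chatterjee and Goswami \cite{CG}, whose oracle inequalities hold on all subsets of the domain. Both estimate the signal only and lose logarithmic factors. They keep past samples or a growing number of regressions.

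We show that, in white Gaussian noise, spatial adaptation for all derivatives is possible within a constant factor of the memory and total work of HOUND. The algorithm examines all scales, but spends a bounded number of \emph{bits} per scale on average. This is possible because the integer that encodes one scale in terms of the next also serves as the test statistic for that scale. The rule that shortens the window therefore bounds the memory too.

Several ingredients are borrowed. The blocks follow the schedule of exponential histograms \cite{DGIM}, the weights follow the pruning recursion of dyadic CART \cite{D97}, and the stopping rule is a cumulative sum in the manner of Page \cite{Page}. The comparison of polynomial fits across scales comes from \cite{L90,GN}.

\section{Formulation of results}

We observe
\begin{equation}\label{model}
 y_i=f(i)+\sigma\xi_i,\qquad i=1,2,\dots,
\end{equation}
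where $f$ is deterministic, $\sigma>0$, and the $\xi_i$ are independent standard normal variables. Fix an integer $n\ge1$ and a largest loss exponent $2\le Q<\infty$. For mean squared error, take $Q=2$. Let $\cP$ be the space of polynomials of degree less than $n$.

For $0\le m<n$, the estimate $z_m(t)$ of $f^{(m)}(t)$ at a real time $t$ may use only the samples with $i\le t$. Whenever we speak of $f^{(m)}$, we assume that it is a locally bounded Borel function and that $f$ is an $m$-fold primitive of it. The bias of a window of length $h$ is measured by
\[
 \omega_m(t,h)=\min_{R\in\cP}\ \sup_{t-h<\tau\le t}|f^{(m)}(\tau)-R^{(m)}(\tau)|.
\]
A least squares fit on this window has error of order at most $\omega_m(t,h)+\sigma h^{-m-1/2}$. This is our benchmark.

\paragraph{Runs and calibration.}
For each power of two $T\ge2^{n+5}$, a separate run reads the samples with $T/4<i<2T$ and supplies the output for $T\le t<2T$. At most three runs are active at once. A run rounds each sample down to a multiple $\tilde y_i$ of $T^{-2}$.

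Put $G=\lfloor T/(4n+4)\rfloor$ and $t_k=T/4+1+(k-1)(n+1)$, and let $\Delta^n$ be the $n$-th forward difference. By time $T/2$ the run has computed its unit
\begin{equation}\label{unit}
 u=2^{\left\lceil G^{-1}\sum_{k=1}^G\lceil\log_2V_k\rceil\right\rceil},
 \qquad V_k=|\Delta^n\tilde y_{t_k}|+\frac1T .
\end{equation}

\paragraph{Blocks.}
Put $h_j=n2^j$. The \emph{blocks} of level $j\ge0$ are the intervals
\[
 (T/2+kh_j,\ T/2+(k+1)h_j],\qquad k=0,1,\dots
\]
A block is \emph{left} if $k$ is even and \emph{right} if $k$ is odd. A left block and the following right block are siblings, and their union is their parent. The \emph{predecessor} $I^-$ of a right block $I$ is its sibling. The predecessor of a left block with $k>0$ is the block of level $j+1$ that ends where $I$ begins.

The \emph{chain} at time $t$ consists of the last completed block of level $0$ and its successive predecessors. Every level up to the highest one occurs in it once or twice.

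\paragraph{Labels.}
Write $\langle v,v'\rangle_I=\sum_{i\in I}v(i)v'(i)$, with norm $\|\cdot\|_I$. For $R\in\cP$ and $0\le k<n$ define
\[
 \Lambda_a(R)=\frac1u\sum_{T/2<i\le a}\tilde y_iR(i),\qquad
 \phi_{a,j,k}(\tau)=\frac{(\tau-a)^k}{2^{\lfloor j/2\rfloor+jk}},\qquad
 c(a,j)_k=\lfloor\Lambda_a(\phi_{a,j,k})\rfloor .
\]
Let $\tilde\Lambda_{a,j}$ be the linear functional on $\cP$ that takes the value $c(a,j)_k$ at $\phi_{a,j,k}$. The \emph{label} of a block $I=(a,b]$ of level $j$ is the pair $(c(a,j),c(b,j))$. It determines an approximate fit $P_I\in\cP$ through
\begin{equation}\label{fit}
 \langle P_I,R\rangle_I=\tilde\Lambda_{b,j}(R)-\tilde\Lambda_{a,j}(R)\qquad(R\in\cP).
\end{equation}
If $I^-=(a',a]$ has level $j'$, we use this fit to predict the label of $I^-$. The prediction error is the vector $d(I)\in\mathbb Z^n$ given by
\begin{equation}\label{d}
 d(I)_k=c(a',j')_k-\left\lfloor\tilde\Lambda_{a,j}(\phi_{a',j',k})-\langle P_I,\phi_{a',j',k}\rangle_{I^-}\right\rfloor .
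\end{equation}
For a positive integer $\lambda$, the \emph{weight} of $I$ is
\begin{equation}\label{w}
 w(I)=|d(I)|^2+\sum_{I'\text{ a child of }I}\big(w(I')-\lambda\big)_+ .
\end{equation}
For $n=1$, a label consists of two cumulative sums with their low bits removed. The number $uP_I$ approximates the mean on $I$, and $d(I)$ is a rounded two-sample statistic for $I^-$ and $I$.

\paragraph{Selection and output.}
One block $A$ of the chain is the \emph{anchor}. Initially it is the first block of level $0$. Each later completion of a block of level $0$ changes the chain, and we take two steps.
\begin{enumerate}
\item If $A$ has left the chain, replace it by its parent when $A$ is left, and by the next block of the same level when $A$ is right.
\item Go through the chain blocks that are newer than $A$, from old to new, summing $w(I)-\lambda$. As soon as the sum is positive, make a \emph{cut}: the current block becomes the anchor and the sum is reset to zero. Continue to the end of the chain.
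\end{enumerate}
The output is
\begin{equation}\label{out}
 z_m(t)=u\,P_A^{(m)}(t),\qquad 0\le m<n.
\end{equation}

A signal that is rough at the sampling step can imitate noise. Accordingly, our bound uses the effective noise level
\begin{equation}\label{sbar}
 \bar\sigma=\prod_{k=1}^G\Big(\sigma+\frac1T+|\Delta^nf(t_k)|\Big)^{1/G}.
\end{equation}
This is a geometric mean, so it is little affected by isolated singularities of $f$.

\begin{theorem}\label{main}
There are $\lambda$ and $C$, depending only on $n$ and $Q$, with the following properties.

\textup{(a)} For any input sequence, put $B=\log_2(2+t)+\log_2(2+\max_{i\le t}|y_i|)$. The algorithm can process the first $t$ samples using at most $CB$ bits, workspace included, and at most $Ct$ operations on words of $\lceil B\rceil$ bits. No single sample takes more than $C\log(2+t)$ operations.

\textup{(b)} In model \eqref{model}, let $0\le m<n$ and $1\le q\le Q$. For every run $T$, every $32n\le h\le T$, and every set $E\subset[T,2T)$ of Lebesgue measure $|E|>0$,
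\begin{equation}\label{oracle}
\begin{split}
 &\Big(\frac1{|E|}\int_E\E|z_m(t)-f^{(m)}(t)|^q\dd t\Big)^{1/q}\\
 &\qquad\le C\Big(\frac1{|E|}\int_E\omega_m(t,h)^q\dd t\Big)^{1/q}
 +\frac{C\bar\sigma}{h^{m+1/2}}\sqrt{\log\frac{eT}{\max(|E|,h)}}\,.
\end{split}
\end{equation}
The same holds for a single time $E=\{t\}$, with the averages replaced by the values at $t$.
\end{theorem}

The word operations are integer arithmetic, comparisons, shifts, location of the leading bit, and reading a rounded sample. No register holds an exact real number.

When $E$ fills a fixed fraction of the run, the logarithm in \eqref{oracle} is a constant. One may also split the time axis in any deterministic way and use a different $h$ on each part. This gives the rates for inhomogeneous classes.

For a function $F$ on $[0,1]$ put $\osc(I)=\min_{R\in\cP}\sup_I|F^{(m)}-R^{(m)}|$. Let $1\le p<\infty$ and $s\ge m+1/p$. Consider the condition
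\begin{equation}\label{class}
 \sum_I\osc(I)^p\le L^p\delta^{(s-m)p-1}
\end{equation}
for every $\delta$ and every family of disjoint intervals $I=(x-\delta,x]\subset[0,1]$. For a suitable $L$, it holds on balls of the Besov space $B^s_{p,\infty}$ when $m+1/p<s<n$, by the characterization through local oscillations \cite[Section 3.5]{Tr}. For integer $s\le n$, Taylor's formula gives it on Sobolev balls of $W^s_p$ and, with $p=1$, when $F^{(s-1)}$ has bounded variation. H\"older balls with $m<s\le n$ are covered by taking $p$ large.

\begin{corollary}\label{besov}
Let $F$ satisfy \eqref{class}, let $f(t)=F(t/N)$, and put $\hat F_m(x)=N^mz_m(Nx)$. Fix $0<x_0<1$ and $1\le q\le Q$, and set $\gamma=p(s+\frac12)-q(m+\frac12)$. For all large $N$, uniformly in $F$,
\[
 \big(\E\|\hat F_m-F^{(m)}\|_{L^q[x_0,1]}^q\big)^{1/q}\le C'
 \begin{cases}
 N^{-\frac{s-m}{2s+1}}&\text{if }\gamma>0,\\[3pt]
 \big(\frac{\log N}N\big)^{\frac{s-m}{2s+1}}(\log N)^{1/q}&\text{if }\gamma=0,\\[3pt]
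 \big(\frac{\log N}N\big)^{\frac{s-m-1/p+1/q}{2s+1-2/p}}&\text{if }\gamma<0.
 \end{cases}
\]
The constant $C'$ depends on $n,Q,q,s,p,L,\sigma,x_0$. The algorithm depends only on $n$ and $Q$.
\end{corollary}

For the Besov balls above and $\gamma\ne0$, these are the minimax rates among all estimators, including offline estimators that know the class and $\sigma$ \cite{DJKP}.

The next result shows what cannot be improved in Theorem~\ref{main}. It needs only constant signals and single steps.

\begin{theorem}\label{lower}
Let $\sigma=1$, let $T\ge2^{n+5}$ be a power of two, and let $\Psi$ be positive and nondecreasing. Suppose that an estimator $z$ based on $y_1,\dots,y_T$ satisfies
\[
 \big(\E|z-f(T)|^2\big)^{1/2}\le\Psi(T/h)\,h^{-1/2}
\]
for all constant signals, with $h=T$, and for all steps $f=\theta\mathbf 1_{(T-h,\infty)}$, with $h$ a power of two in $[32n,T/2]$. Then:

\textup{(a)} $\Psi(T/h)\ge\frac14\sqrt{\log(T/h)}$ for these $h$.

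\textup{(b)} If $z$ is a function of a memory of $\beta$ bits, then $2^\beta\ge\sqrt T/(2\Psi(1))$. This already follows from the constants in $[0,1]$.

\textup{(c)} If $\Psi(x)\le C_*\sqrt{\log(ex)}$ and $z$ is a measurable function of $r$ fixed linear forms in the samples, then
\[
 r\ge\frac{\log_2\big(T/(128n)\big)}{192\,C_*^2}.
\]
\end{theorem}

Part (a) is Lepski's phenomenon \cite{L90}, proved by the argument of Brown and Low \cite{BL}. Part (c) applies to HOUND and to every bank of linear filters with data-independent gains. Such a memory needs order $\log T$ real numbers for a task that our algorithm performs with order $\log T$ bits on polynomially bounded samples.

All proofs are in the Appendix.

\section{Demonstration of results}

We apply \eqref{oracle} with $q=2$ to three kinds of signal. The algorithm is the same in each case.

First let $f\in\cP$. Then $\omega_m=0$ and $\bar\sigma=\sigma+1/T$. The choice $h=T$ gives, at every sufficiently large time,
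\[
 \E|z_m(t)-f^{(m)}(t)|^2\le C\sigma^2t^{-2m-1}.
\]
This is the order of the variance of HOUND \cite[Equation (5)]{K}. On polynomials, adaptation therefore costs only a constant factor.

Next let $|f^{(k)}|\le L\le\sigma$ for some $m<k\le n$, with $L>0$. Then $\omega_m(t,h)\le Lh^{k-m}$. Take $E=[T,2T)$ and $h=32n(\sigma/L)^{2/(2k+1)}$. Once $T\ge\max(h,1/\sigma)$, the root mean square error over the run is at most
\[
 C\,L^{\frac{2m+1}{2k+1}}\sigma^{\frac{2(k-m)}{2k+1}},
\]
which does not grow with time. A time-independent bound under $|f^{(n-1)}|\le L$ is asserted for HOUND in \cite[Equation (23)]{K}, but it does not hold in general. For $n=2$ and the noiseless signal with $f'(t)=\cos\log t$, the explicit solution in that paper gives the error
\[
 \frac t{10}(\sin\log t-\cos\log t)+O(1/t)
\]
in the estimate of $f$.

Finally let $f$ switch to a new polynomial at time $t-h$, where $32n\le h\le T$. The root mean square error at time $t$ is at most
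\[
 C\bar\sigma\,h^{-m-1/2}\sqrt{\log(eT/h)}.
\]
Up to the logarithm, this is the accuracy of a fit restarted at the true switching time. The size of the switch can affect at most one of the $G$ factors in \eqref{sbar}, and enters nowhere else.

\section{Conclusion}

For equally spaced samples in white Gaussian noise, a differentiator can dispense with signal-dependent tuning, keep a constant number of words, and still adapt to local smoothness at the optimal rates. By Theorem~\ref{lower}, a linear recursion of fixed dimension cannot do this.

The constants in our proofs are large, and we have made no numerical study. The results do not cover the uniform loss $q=\infty$, irregular sampling or dependent noise. It would also be useful to make the work per sample constant in the worst case.

\begin{thebibliography}{99}
\bibitem{K} I. Katrichek. HOUND: High-order universal numerical differentiator for a parameter-free polynomial online approximation. arXiv:2411.00794, 2024.
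\bibitem{CKL} P.-L. Chow, R. Khasminskii, R. Liptser. Tracking of signal and its derivatives in Gaussian white noise. \emph{Stochastic Process. Appl.} 69 (1997), 259--273.
\bibitem{KL} R. Khasminskii, R. Liptser. On-line estimation of a smooth regression function. \emph{Theory Probab. Appl.} 47 (2003), 541--550.
\bibitem{SH} R. Seeber, H. Haimovich. Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564, 2026.
\bibitem{L90} O. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990), 454--466.
\bibitem{LMS} O. Lepski, E. Mammen, V. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness. \emph{Ann. Statist.} 25 (1997), 929--947.
\bibitem{GN} A. Goldenshluger, A. Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6 (1997), 135--170.
\bibitem{ME} Y. Murin, A. O. Ercan. Adaptive derivative estimation via Stein's unbiased risk. arXiv:2606.09829, 2026.
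\bibitem{Cai} T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.} 27 (1999), 898--924.
\bibitem{L15} O. Lepski. Adaptive estimation over anisotropic functional classes via oracle approach. \emph{Ann. Statist.} 43 (2015), 1178--1242.
\bibitem{BW} D. Baby, Y.-X. Wang. Adaptive online estimation of piecewise polynomial trends. arXiv:2010.00073, 2020.
\bibitem{CG} S. Chatterjee, S. Goswami. Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587, 2022.
\bibitem{DGIM} M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. \emph{SIAM J. Comput.} 31 (2002), 1794--1813.
\bibitem{D97} D. Donoho. CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25 (1997), 1870--1911.
\bibitem{Page} E. S. Page. Continuous inspection schemes. \emph{Biometrika} 41 (1954), 100--115.
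\bibitem{Tr} H. Triebel. \emph{Theory of Function Spaces II}. Birkh\"auser, 1992.
\bibitem{DJKP} D. Donoho, I. Johnstone, G. Kerkyacharian, D. Picard. Wavelet shrinkage: asymptopia? \emph{J. Roy. Statist. Soc. B} 57 (1995), 301--369.
\bibitem{BL} L. Brown, M. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24 (1996), 2524--2535.
\bibitem{El} P. Elias. Universal codeword sets and representations of the integers. \emph{IEEE Trans. Inform. Theory} 21 (1975), 194--203.
\end{thebibliography}

\section*{Appendix}

We work within one run. Let $\Pi_Iv\in\cP$ denote the least squares fit to a sequence $v$ on a block $I$, and let $J(t)$ be the level of the anchor at time $t$.

\subsection*{Blocks and labels}

Each level occurs at most twice in the chain. Hence a chain block of level $j$ at time $t$ lies in $(t-4h_j,t]$, and its predecessor lies in $(t-6h_j,t]$. In particular, a block of level $j$ stays in the chain for a time at most $3h_j$.

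Suppose that the recent end of the chain consists of sibling pairs of levels $0,\dots,v-1$, with $v\ge0$ maximal. By the definition of predecessors, the next chain consists of the new block of level $0$, the parents of these $v$ pairs, and the unchanged remainder. Thus Step 1 always selects a block of the new chain. The right endpoint of the anchor never moves to the left.

Write $A=I_0,I_1,\dots,I_k$ for the \emph{retained} blocks, meaning the anchor and the newer chain blocks, from old to new. Step 2 ensures that
\begin{equation}\label{inv}
 \sum_{a=1}^l\big(w(I_a)-\lambda\big)\le0\qquad(1\le l\le k).
\end{equation}
A \emph{tree} with root $I$ is a set of sub-blocks of $I$ that contains $I$ and the parent of each of its other members. Induction in \eqref{w} gives
\begin{equation}\label{tree}
 w(I)-\lambda=\max_{\mathcal T}\sum_{K\in\mathcal T}\big(|d(K)|^2-\lambda\big),
\end{equation}
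where the maximum is over trees with root $I$. Every member $K$ of such a tree satisfies $K^-\cup K\subset I^-\cup I$.

If $I$ has level $j$ and $a$ is within distance $8h_j$ of $I$, then
\begin{equation}\label{norm}
 \|R\|_I\asymp\max_{0\le k<n}h_j^{k+1/2}|R^{(k)}(a)|\qquad(R\in\cP),
\end{equation}
with constants depending only on $n$. To see this, rescale $I$ to $(0,1]$. The normalized Gram matrices of the monomials on $h_j\ge n$ equally spaced points are positive definite and converge to the Hilbert matrix. They are therefore uniformly well conditioned. A bounded shift of the origin changes the coefficient norm by a bounded factor.

\begin{lemma}\label{labels}
With constants depending only on $n$, the following hold.

\textup{(i)} $\|uP_I-\Pi_Iy\|_I\le Cu$.

\textup{(ii)} There are deterministic sequences $\psi_I=(\psi_{I,k})_{k<n}$, supported on $I^-\cup I$, orthogonal to $\cP$ and bounded by $C|I|^{-1/2}$, such that
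\[
 \big|d(I)-u^{-1}\langle y,\psi_I\rangle\big|\le C,\qquad
 |\langle y,\psi_I\rangle|\asymp\|\Pi_Iy-\Pi_{I^-}y\|_I .
\]

\textup{(iii)} The Gram matrix of all the $\psi_{I,k}$ has operator norm at most $C$.
\end{lemma}

\begin{proof}
Let $I$ have level $j$ and let $a$ be either endpoint. By \eqref{norm}, the $\phi_{a,j,k}$ form a uniformly well conditioned basis for $\|\cdot\|_I$. Hence $|\tilde\Lambda_{a,j}(R)-\Lambda_a(R)|\le C\|R\|_I$, and \eqref{fit} gives $\|uP_I-\Pi_I\tilde y\|_I\le Cu$. Also $\|y-\tilde y\|_I\le\sqrt{2T}\,T^{-2}\le u$, because $u\ge1/T$. This proves (i).

The norms $\|\cdot\|_I$ and $\|\cdot\|_{I^-}$ are equivalent on $\cP$. Substituting the preceding estimates into \eqref{d} gives
\[
 d(I)_k=u^{-1}\langle\Pi_Iy-\Pi_{I^-}y,\phi_{a',j',k}\rangle_{I^-}+O(1).
\]
Define $\psi_{I,k}$ so that the inner product on the right equals $\langle y,\psi_{I,k}\rangle$. This sequence has bounded $\ell^2$ norm, annihilates $\cP$, and agrees with an element of $\cP$ on each of $I^-$ and $I$. Now (ii) follows from \eqref{norm}.

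If $I$ and $K$ have levels $j\ge j''$, then $|\langle\psi_{I,k},\psi_{K,l}\rangle|\le C2^{-(j-j'')/2}$. The product vanishes unless the closure of $K^-\cup K$ contains an endpoint of $I$ or $I^-$. So each row of the Gram matrix has boundedly many nonzero entries at each finer level. The same is true at equal and coarser levels, because the supports must meet. The absolute row sums are therefore bounded, which proves (iii).
\end{proof}

\subsection*{Proof of Theorem \ref{main}(a)}

Since $\lfloor\lfloor x\rfloor/2^e\rfloor=\lfloor x/2^e\rfloor$ for integers $e\ge0$, the vector $c(a,j+1)$ is obtained exactly from $c(a,j)$ by shifts. Thus rounding errors do not accumulate. Together with \eqref{d}, this has three consequences:
\begin{itemize}
\item the labels of two siblings determine the label of their parent;
\item the labels of $I$ and $I^-$ determine $d(I)$;
\item the label of $I$ and the vector $d(I)$ determine the label of $I^-$.
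\end{itemize}
The unit $u$ is a power of two with $|\log_2u|=O(B)$, so labels have $O(B)$ bits. The linear systems involved have size $n$, and their entries are power sums given by closed formulas. Each of the three computations, and the computation of $P_A$, therefore takes $O(1)$ word operations in exact rational arithmetic. Calibration needs one partial difference, counters and one integer sum.

We store in full the time, $u$, the $n$ running moments that define $\Lambda$, the positions and labels of $I_0$ and $I_k$, and the sum $S=\sum_{a=1}^k(w(I_a)-\lambda)$. For $1\le a\le k$ we also store the record $(d(I_a),w(I_a))$. The records are concatenated into one bit string, used as a stack with the newest record on top. In Elias's self-delimiting code \cite{El}, a record takes $O(1+\log(1+w(I_a)))$ bits, since $|d|^2\le w$. By \eqref{inv}, the length of the string is at most
\[
 C\sum_{a=1}^k\big(1+w(I_a)\big)\le C(1+\lambda)k=O(\log T).
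\]
It occupies $O(1)$ words, and a push or pop takes $O(1)$ operations.

Consider an update that merges $v$ pairs. The label of the new block comes from the running moments and the previous newest label. Pop the records of the merged blocks, stopping if the anchor is reached, and subtract their terms from $S$. While doing so, decode their labels, form the labels of the parents, and push the records of the new blocks that lie after the anchor of Step 1 onto a scratch stack. The children of these parents lie after the old anchor, so their weights are available. Only boundedly many labels are held at once.

The scratch stack is also short. The record of the new block of level $0$ has $O(B)$ bits. For a parent $I$, the interval $I^-\cup I$ is a union of at most four consecutive previously retained blocks. By Lemma~\ref{labels}(ii) and \eqref{norm}, the least squares fits on these blocks are within $Cu(1+\sum|d(K)|)$ of one polynomial, where $K$ runs over all of them except the oldest. Since $\psi_I$ is polynomial on each of them and annihilates $\cP$, we get $|d(I)|\le C(1+\sum|d(K)|)$. Each $K$ is used boundedly often. By \eqref{w} and \eqref{inv}, the weights of the parents sum to $O(\log T)$.

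Now move the records from the scratch stack to the main stack. They arrive from old to new. Update $S$ at each move, and whenever $S>0$ empty the main stack and reset $S$. This carries out Step 2, because the unchanged records satisfy \eqref{inv} and cannot cause a cut. If the anchor has changed, the main stack holds at most $v+1$ records, and we decode them to find its label.

The update takes $O(v+1)=O(\log T)$ operations, and $v+1$ blocks enter the chain. Each block enters at most once, so a run takes $O(T)$ operations. Summing over the runs with $T<4t$ completes the proof. \qed

\subsection*{Windows that are too long}

Let $D_j(t)$ be the maximum of $|d(I_a)|$ over the retained blocks of level $j$ with $a\ge1$, or zero if there are none. If $I_a$ has level $j$, then $a\le2(J(t)-j)+1$. So \eqref{inv} gives
\begin{equation}\label{Dmax}
 D_j(t)^2\le\lambda\big(2(J(t)-j)_++1\big).
\end{equation}
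On most of the time axis $D_j$ is much smaller than this.

\begin{lemma}\label{packing}
For every input sequence, every level $j$ and every $x>0$,
\[
 \big|\{t\in[T,2T):D_j(t)^2\ge x\}\big|\le18\,T\,2^{-x/(5\lambda)}.
\]
\end{lemma}

\begin{proof}
Call a block $K$ of level $j$ \emph{heavy} if $|d(K)|^2\ge x$. Fix $t$ with $D_j(t)^2\ge x$. The retained blocks of level at least $j$, other than the anchor, are $I_1,\dots,I_l$ for some $l$. Let their union $U(t)$ have length $\nu h_j$ and contain $M$ heavy blocks, so that $1\le M\le\nu$.

Form a forest from the roots $I_1,\dots,I_l$ and all their sub-blocks that contain a heavy block. By \eqref{inv} and \eqref{tree}, $Mx$ is at most $\lambda$ times the size of this forest. Each level occurs at most twice among the roots, so
\[
 l\le2\log_2(2\nu)\le2M\log_2(2\nu/M).
\]
The number of other members is at most
\[
 \sum_{e\ge0}\min(M,\nu2^{-e})\le3M\log_2(2\nu/M).
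\]
Hence $x\le5\lambda\log_2(2\nu/M)$, that is, $M\le2\nu\,2^{-x/(5\lambda)}$.

From the finitely many intervals $U(t)$, choose a subfamily with the same union that covers no point more than twice. Its total length is at most $3T$. So the union contains at most $6(T/h_j)2^{-x/(5\lambda)}$ heavy blocks. At each time with $D_j(t)^2\ge x$ one of them is in the chain, and each stays there for a time at most $3h_j$.
\end{proof}

\subsection*{Windows that are too short}

Discarded data cannot be recovered, and one cut makes the next cut easier. The following lemma controls such cascades and fixes the value of $\lambda$. The unit $u$ is independent of the samples after $T/2$, so we may condition on it. Put $\mu=m+1/2$.

\begin{lemma}\label{cascade}
There is $\lambda=\lambda(n,Q)$ with the following property. Let $t\in[T,2T)$, let $u\ge\sigma/36$, and let $i$ be a level with $32h_i\le T$ and $\omega_m(t,16h_i)\le uh_i^{-\mu}$. Then
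\[
 \Prob\big(J(t)=j\mid u\big)\le2^{-2Qn(i-j)}\qquad(0\le j<i).
\]
\end{lemma}

\begin{proof}
Suppose $J(t)=j<i$. We shall find a set of blocks that has a large sum of $|d|^2$ and belongs to a small deterministic family.

Between cuts the anchor moves either \emph{up}, to its parent, or \emph{sideways}, from a right block to a left block. Two sideways moves cannot be consecutive. So in a period without cuts there are at most two anchors of each level $l$, and each lasts at most $3h_l$. If such a period ends at level $l$, its length is at most $12h_l$. This bound also covers the initial wait of $n$ samples after $T/2$.

Put $J_0=j$. For $a\ge1$, let $J_a$ be the level of the anchor just before the $a$-th most recent cut up to time $t$. Cuts within one update are counted separately. If $J_a+a<i$ for all $a$, then
\[
 t-T/2\le12\sum_{a\ge0}2^{-a-1}h_i=12h_i<T/2,
\]
which is false. Let $a\ge1$ be the least index with $J_a+a\ge i$. The same sum shows that the last $a$ cuts occur at times at least $t-12h_i$. After the earliest of them, the anchor always has level less than $i$.

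For each of these $a$ cuts, take the blocks in the sum that caused it, and call those of level less than $i$ \emph{roots}. They form a nonempty final segment of that sum. The omitted initial segment has nonpositive sum, since it caused no cut. So the sum of $w-\lambda$ over the roots is positive. The roots of a cut lie between the right endpoints of the old and new anchors. Hence all roots are disjoint.

Attach to each root a tree that attains \eqref{tree}, and let $\cW$ be the union of these trees. With $M=|\cW|$,
\begin{equation}\label{witness}
 \sum_{K\in\cW}|d(K)|^2>\lambda M,\qquad K^-\cup K\subset(t-16h_i,t]\quad(K\in\cW).
\end{equation}

Let $\rho$ be the number of roots, so that $a\le\rho\le M$. Follow the truncated level $\min(J,i)$ from just before the earliest of the $a$ cuts. It starts at $i-a$ or higher and ends at $j$. At each cut it falls by at most the number of roots of that cut, because the chain skips no level. Thus $\rho\ge i-a-j$, and
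\begin{equation}\label{size}
 M\ge(i-j)/2.
\end{equation}
For the same reason there are at most $j-(i-a)+\rho\le2\rho$ upward moves. Each sideways move follows a cut or an upward move, so there are at most $3\rho$ of them.

Join each block to its parent, to its predecessor and to the next block of its level. This graph has degree at most $7$. The roots and the intervening anchors form a walk in it that ends at the anchor at time $t$. So $\cW$ lies in a connected set of at most $6M$ vertices containing that anchor. Given $t$ and $j$, there are at most two choices for the anchor. A connected set of size $k$ can be traversed from any of its vertices in fewer than $2k$ steps. Consequently, the possible sets $\cW$ of size $M$ belong to a deterministic family of at most $C_0^M$ sets, where $C_0$ is absolute. We keep only sets whose blocks have level less than $i$ and satisfy the inclusion in \eqref{witness}.

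Fix one such set. Integrating the hypothesis on $\omega_m$ a total of $m$ times gives $R\in\cP$ with $|f-R|\le16^muh_i^{-1/2}$ on $(t-16h_i,t]$. By Lemma~\ref{labels}(ii) and $\sigma\le36u$,
\[
 |d(K)|^2\le C_1\big(1+|\langle\xi,\psi_K\rangle|^2\big)\qquad(K\in\cW).
\]
By Lemma~\ref{labels}(iii), the $nM$ Gaussian variables on the right have a covariance matrix of bounded norm. Therefore
\[
 \E\exp\Big(c_1\sum_{K\in\cW}|\langle\xi,\psi_K\rangle|^2\Big)\le2^{nM/2}.
\]
Here $C_1$ and $c_1>0$ depend only on $n$. Markov's inequality, \eqref{witness} and \eqref{size} give
\[
 \Prob\big(J(t)=j\mid u\big)\le\sum_{M\ge(i-j)/2}\Big(C_0\,2^{n/2}e^{-c_1(\lambda/C_1-1)}\Big)^M .
\]
It suffices to choose $\lambda$ so that the bracket is at most $2^{-4Qn-1}$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}(b)}

\emph{The unit.} The $V_k$ in \eqref{unit} are independent. Since $2^nT^{-2}\le1/T$, they satisfy
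\[
 |\Delta^ny_{t_k}|\le V_k\le|\Delta^ny_{t_k}|+2/T.
\]
The unit $u$ lies between their geometric mean and four times that mean. By Jensen's inequality, $\E u^q\le4^q\prod_k(\E V_k^q)^{1/G}$. Moreover, $\Delta^ny_{t_k}$ has density at most $(2\pi\sigma^2)^{-1/2}$, so $\E V_k^{-1/2}\le3\sigma^{-1/2}$. Applying Markov's inequality to $\prod_kV_k^{-1/2}$, we conclude that
\begin{equation}\label{ubounds}
 (\E u^q)^{1/q}\le C\bar\sigma,\qquad\Prob(u<\sigma/36)\le2^{-G}.
\end{equation}

\emph{Decomposition of the error.} Let $i$ be the largest level with $32h_i\le h$. Fix $t$ and write $\omega=\omega_m(t,h)$. Let $\chi_j$ be the maximum of $\|\Pi_I\xi\|_I$ over the chain blocks of level $j$, or zero if there are none. The chain is deterministic, so $\E\chi_j^{2Q}\le C$.

Choose $R\in\cP$ that attains $\omega$ and has the same derivatives of order less than $m$ as $f$ at $t$. On a chain block $I$ of level $j\le i$ we have $|f-R|\le\omega(4h_j)^m$. Since $\Pi_IR=R$, \eqref{norm} gives
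\[
 |(\Pi_Iy)^{(m)}(t)-f^{(m)}(t)|\le C\omega+C\sigma h_j^{-\mu}\chi_j .
\]
If $J(t)\le i$, apply this to the anchor. Otherwise apply it to a retained block of level $i$, and pass to the anchor through successive predecessors. By Lemma~\ref{labels}(ii) and \eqref{norm}, a step from a block of level $j$ changes the estimate by at most $Cuh_j^{-\mu}(1+D_j(t))$. Using Lemma~\ref{labels}(i) for the anchor, we obtain in both cases
\begin{equation}\label{decomp}
 |z_m(t)-f^{(m)}(t)|\le C\omega+CY+Cu\sum_{j\ge i}h_j^{-\mu}D_j(t),
\end{equation}
where $Y=h_{j_*}^{-\mu}(u+\sigma\chi_{j_*})$ and $j_*=\min(J(t),i)$.

\emph{The term $Y$.} Condition on a value $u\ge\sigma/36$. Let $i_1\le i$ be the largest level with $\omega\le uh_{i_1}^{-\mu}$, and put $i_1=0$ if there is none. In every case $uh_{i_1}^{-\mu}\le C(\omega+uh^{-\mu})$. If $i_1\ge1$, Lemma~\ref{cascade} applies at level $i_1$. By the Minkowski and Cauchy--Schwarz inequalities,
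\begin{align*}
 \E(Y^q\mid u)^{1/q}
 &\le Cu\sum_{j\le i}h_j^{-\mu}\,\Prob(j_*=j\mid u)^{1/(2q)}\\
 &\le Cuh_{i_1}^{-\mu}\Big(\sum_{k\ge0}2^{-k\mu}+\sum_{k\ge1}2^{k(\mu-n)}\Big)
 \le C(\omega+uh^{-\mu}),
\end{align*}
because $\frac12\le\mu\le n-\frac12$. If $u<\sigma/36$, summing over all levels gives $\E(Y^q\mid u)^{1/q}\le C\sigma$. Since $2^{-G/q}\le CT^{-n}\le Ch^{-\mu}$, the bounds \eqref{ubounds} yield
\begin{equation}\label{Y}
 (\E Y^q)^{1/q}\le C(\omega+\bar\sigma h^{-\mu}).
\end{equation}

\emph{The sum over levels.} For $j\ge i$, \eqref{Dmax} gives $D_j(t)^2\le C\log(eT/h)$. If $|E|>0$, Lemma~\ref{packing} also gives
\[
 \frac1{|E|}\int_ED_j^q\dd t
 \le\frac q2\int_0^\infty x^{q/2-1}\min\Big(1,\frac{18T}{|E|}2^{-x/(5\lambda)}\Big)\dd x
 \le C\Big(\log\frac{eT}{|E|}\Big)^{q/2}.
\]
Both bounds hold for every input sequence. Use the smaller one in \eqref{decomp} and apply Minkowski's inequality. Since $\sum_{j\ge i}h_j^{-\mu}\le Ch^{-\mu}$, the estimates \eqref{ubounds} and \eqref{Y} give \eqref{oracle}. For a single time, the first of the two bounds suffices. \qed

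\subsection*{Proof of Corollary \ref{besov}}

Constants may now depend on all the parameters listed in the corollary. Put $\alpha=s-m$, $\alpha'=\alpha-1/p+1/q$ and $\Omega(x,\delta)=\osc((x-\delta,x])$. Then $\Omega(x,\delta)=N^m\omega_m(Nx,N\delta)$. Applying \eqref{class} to one interval, and averaging it over shifted grids, gives
\begin{equation}\label{Om}
 \Omega(x,\delta)\le L\delta^{\alpha-1/p},\qquad\int_\delta^1\Omega(x,\delta)^p\dd x\le L^p\delta^{\alpha p}.
\end{equation}
The first bound gives $|\Delta^nf|\le C$, so $\bar\sigma\le C$. Boundedly many runs serve $[x_0N,N]$, and each has $x_0N/2<T\le N$. By causality, the values of $f$ after $N$ are irrelevant.

Let $\varepsilon=N^{-1/2}$ if $\gamma>0$, and $\varepsilon=(\log N/N)^{1/2}$ otherwise. Put $\delta_k=2^{-k}\varepsilon^{1/(s+1/2)}$ for $0\le k\le k_*$, where $k_*$ is the last index with $N\delta_k\ge32n$. For large $N$, all the windows $N\delta_k$ are admissible in Theorem~\ref{main}. Assign $x\in[x_0,1]$ to $E_k$ if $k$ is the first index with $\Omega(x,\delta_k)\le\varepsilon\delta_k^{-\mu}$. Assign the remaining points to $E_{k_*}$. Markov's inequality and \eqref{Om} give
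\[
 |E_k|\le C2^{-kp(s+1/2)},\qquad|E_k|\,(\varepsilon\delta_k^{-\mu})^q\le C\delta_0^{q\alpha}2^{-k\gamma}.
\]
Apply \eqref{oracle} with $h=N\delta_k$ to the part of $NE_k$ in each run. When $\gamma\le0$, bound the logarithm by $C\log N$ and absorb it into $\varepsilon$. We obtain
\begin{equation}\label{sum}
 \E\|\hat F_m-F^{(m)}\|_{L^q[x_0,1]}^q
 \le C\delta_0^{q\alpha}\sum_{k:\,E_k\ne\emptyset}2^{-k\gamma}\ell_k
 +C\int_{x_0}^1\Omega(x,\delta_{k_*})^q\dd x,
\end{equation}
where $\ell_k=(1+k)^{q/2}$ if $\gamma>0$ and $\ell_k=1$ otherwise.

If $\gamma>0$, the sum is bounded. If $\gamma=0$, it is $O(\log N)$. Now let $\gamma<0$. By the first bound in \eqref{Om}, $E_k$ is empty unless $\delta_k\ge c\delta_\circ$, where $\delta_\circ=\varepsilon^{1/(s+1/2-1/p)}$. The first term of \eqref{sum} is then at most
\[
 C\delta_0^{q\alpha}(\delta_\circ/\delta_0)^\gamma=C\delta_\circ^{q\alpha'}.
\]
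These are the three stated rates, raised to the power $q$.

By \eqref{Om}, the last term of \eqref{sum} is at most $CN^{-q\min(\alpha,\alpha')}$. This is of no larger order, because $2s+1-2/p\ge1$ and
\[
 \frac{\alpha'}{2s+1-2/p}-\frac{\alpha}{2s+1}=\frac{2\gamma}{pq(2s+1)(2s+1-2/p)}.
\]
The corollary follows. \qed

\subsection*{Proof of Theorem \ref{lower}}

Suppose that $z$ depends on $y\in\mathbb R^T$ only through an orthogonal projection $\Pi y$. Let $e_h$ be the indicator of the last $h$ samples, normalized to unit length. Put $x=T/h$, and compare the zero signal with the step of height $\theta=4\Psi(x)/\sqrt h$. Chebyshev's inequality gives
\[
 \Prob_\theta(z>\theta/2)\ge\frac34,\qquad\Prob_0(z>\theta/2)\le\frac1{4x}.
\]
Under the zero signal, the likelihood ratio of $\Pi y$ has second moment $\exp(\theta^2h\|\Pi e_h\|^2)$. By the Cauchy--Schwarz inequality, this moment is at least $9x/4$. Hence
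\begin{equation}\label{two}
 16\,\Psi(x)^2\|\Pi e_h\|^2\ge\log x.
\end{equation}
Taking $\Pi$ to be the identity proves (a).

For (b), every constant in $[0,1]$ must be within $\Psi(1)/\sqrt T$ of one of the at most $2^\beta$ possible outputs.

For (c), $\Pi$ has rank at most $r$. There are at least $\log_2(T/(128n))$ powers of two $h$ in $[32n,T/4]$. For each of them $\log(ex)\le2\log x$, so \eqref{two} gives $\|\Pi e_h\|^2\ge1/(32C_*^2)$. The Gram matrix of these vectors has entries $\langle e_{2^i},e_{2^j}\rangle=2^{-|i-j|/2}$, and thus norm at most $6$. Therefore
\[
 \frac{\log_2\big(T/(128n)\big)}{32\,C_*^2}\le\sum_h\|\Pi e_h\|^2\le6r,
\]
which proves (c). \qed

\end{document}
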